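\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\newtheorem*{rs}{Theorem (Robbins and Siegmund, 1971)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\alg}{\textsc{V-Conv-OGA}}

\title{A Short Proof of the Convergence Rates\\ for Real-Time Learning in Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller in display advertising has to update her reserve prices at a cost
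which does not grow with the number of auctions. The algorithm \alg{} of
Croissant, Abeille and Calauz\`enes does so, and their main theorem gives its
rate of convergence to the \emph{monopoly price}. In this paper, we prove that
theorem from first principles in about a page. The proof averages one pointwise
inequality for the unsmoothed revenue. It needs no bound on the gradient bias,
and one derivative fewer of the bid distribution. Separately, we show that the
companion theorem on almost sure convergence fails for some off-centre kernels,
and we prove it for symmetric ones.
\end{abstract}

\section*{Introduction}

Sellers of online advertising meet the same bidders over and over, and can use
past bids to set reserve prices. In a lazy second-price auction, the best reserve
for a bidder is his \emph{monopoly price} \citep{myerson1981,paesleme2016}. It
depends on his bid distribution alone, so the seller faces a one-dimensional
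learning problem on a very long stream of data.

\paragraph{Real-time learning.} The revenue from one auction is discontinuous in
the reserve, which defeats plain gradient ascent. \citet{croissant2020} convolve
it with a kernel, take a gradient step, and narrow the kernel over time. Each
update of the resulting algorithm, \alg{}, takes constant time and memory.

\paragraph{The main theorem.} The central guarantee for \alg{} is
\citet[Thm.~2]{croissant2020}. It bounds the mean squared error for polynomial
schedules of step sizes and kernels, and yields the rate $1/\sqrt t$ announced in
that paper. Our purpose is to give a simpler proof of it, for the same range of
parameters and with the same exponents.

\paragraph{Structure of the paper.} Sec.~\ref{sec:setting} recalls the algorithm,
and Sec.~\ref{sec:related} compares our argument with earlier ones. The whole
proof consists of Props.~\ref{prop:pointwise} and~\ref{prop:step} in
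Sec.~\ref{sec:pointwise} and the proof of Thm.~\ref{thm:rate} in
Sec.~\ref{sec:rates}. Almost sure convergence (Sec.~\ref{sec:as}), tracking
(Sec.~\ref{sec:tracking}) and the appendix are complements which it does not use.

\section{Setting}\label{sec:setting}

Bids $b_1,b_2,\dots$ are i.i.d.\ on $[0,\bar b]$, with cdf $F$ and pdf $f$. On
this interval, the \emph{monopoly revenue} and its derivative are
\[
  \Pi(x)=x(1-F(x)),\qquad \Pi'(x)=1-F(x)-xf(x).
\]
Both are set to $0$ elsewhere. The monopoly price $r^*$ is the maximiser of $\Pi$.

\paragraph{Kernels.} Let $\cK$ be the set of positive, strictly log-concave, $C^1$
probability densities on $\RR$. The width of $k\in\cK$ is measured by
$m(k)=\int|z|k(z)\de z$. By the tail formula for expectations, this is the quantity
$\lVert K-\mathbf 1_{\RR^+}\rVert_1$ of the original paper, where $K$ is the cdf
of $k$.

\paragraph{Algorithm.} As in \citet[App.~B.3]{croissant2020}, the smoothed revenue
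of a bid $b$ is $p_k(r,b)=\int_0^b xk(r-x)\de x$. Integrating by parts, its
derivative in $r$ is
\begin{equation}\label{eq:gradient}
  g_k(r,b)=\int_0^b k(r-x)\de x-b\,k(r-b).
\end{equation}
Given any $r_0$, step sizes $\gamma_t>0$, kernels $k_t\in\cK$ and a compact
interval\footnote{The original assumption says ``compact subset''. Convexity is
implicit there, as the proof uses that the projection is $1$-Lipschitz. It cannot
be dropped: on a two-point set, an iterate taking small steps never moves.}
$\cC\subseteq[0,\bar b]$, \alg{} computes
\[
  r_t=\proj_\cC\big(r_{t-1}+\gamma_t\,g_{k_t}(r_{t-1},b_t)\big),\qquad t\ge1.
\]

\section{Related work, challenges and contributions}\label{sec:related}

\subsection{Related Work}

The only proof of the theorem that we know is the original one. It shows that
$\Pi$ is strongly log-concave, identifies the mean of $g_k$ as the gradient of the
surrogate $\Pi\star k$, bounds the second moment of $g_k$, and compares
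$(\Pi\star k)'$ with $\Pi'$ through Young's convolution inequality. It then unrolls
a recursion for the squared error, following \citet{bach2011}. We keep from it the
squared error as Lyapunov function and the curvature bound
\eqref{eq:curvature}, and our second moment bound is a variant of theirs. All of
this is proved again below.

Balancing a vanishing bias against a growing variance goes back to
\citet{kiefer1952}. It appears in recursive mode estimation \citep{tsybakov1990},
and \citet{duchi2012} study shrinking convolution kernels for convex objectives.
General results for biased gradients, such as those of \citet{karandikar2023}, take
a bound on the bias as a hypothesis. The scalar recursions that arise are the
subject of the lemma of \citet{chung1954} and of its non-asymptotic forms
\citep{jiang2024}. We treat ours directly with two standard devices, telescoping
and subtracting a constant \citep[cf.][Lem.~2.5]{jiang2024}.

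The idea closest to ours is the perturbed iterate analysis of \citet{mania2017}.
When a gradient is evaluated at a point $x$ instead of the iterate $r$, they apply
strong convexity at $x$ and return to $r$ by the triangle inequality. We also apply
curvature at $x$, but have to return in another way.

\subsection{Challenges}

\paragraph{Degenerate curvature.} The kernel puts mass on all of $\RR$, including
points where $\Pi$ is flat, so no uniform curvature is available at $x$. Moreover,
the triangle inequality in \citet{mania2017} halves the contraction constant. For
$\gamma_t\propto1/t$ this constant is an exponent in the theorem, and has to be
kept intact.

\paragraph{Boundary effects.} The function $\Pi'$ jumps at $0$, and possibly at
$\bar b$. Hence the gradient bias is not $\cO(m(k))$ uniformly on $[0,\bar b]$,
contrary to \citet[Lem.~3]{croissant2020}. For instance $\Pi'(0)=1$, while
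$(\Pi\star k)'(0)\to1/2$ along shrinking centred Gaussians. A proof through the
gradient bias therefore needs an additional boundary argument.

\subsection{Contributions}

\paragraph{A short proof of the rates.} Both difficulties go away if the curvature
is kept in the form $\mu\Pi(x)(x-r^*)^2$. This function vanishes with $\Pi$, so it
gives a valid bound on the whole line. It is also Lipschitz, so it can be moved
from $x$ to $r$ with no loss of contraction (Prop.~\ref{prop:pointwise}). Averaging
over $x$ gives the recursion behind Thm.~\ref{thm:rate}. Table~\ref{tab:summary}
compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
 & \citet{croissant2020} & This paper\\ \hline
Regularity of $F$ & $C^2$ & $C^1$\\
Gradient bias & Young's inequality applied to $\Pi''$ & not needed\\
Jumps of $\Pi'$ & not treated & no special treatment needed\\
Recursion, $\alpha<1$ & unrolled, sums of products split & subtract a constant\\
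Recursion, $\alpha=1$ & unrolled, harmonic sums & telescope
\end{tabular}
\caption{Ingredients of the two proofs of Thm.~\ref{thm:rate}, for step sizes
$\gamma_t\propto t^{-\alpha}$.}
\label{tab:summary}
\end{table}

\paragraph{Almost sure convergence.} The boundary matters for
\citet[Thm.~1]{croissant2020}, where $\cC=[0,\bar b]$. We give a counterexample to
that statement, and prove it for symmetric kernels (Thm.~\ref{thm:as}).

\section{A Pointwise Inequality for Smoothed Gradient Steps}\label{sec:pointwise}

\subsection{Curvature of the monopoly revenue}

We number the assumptions as the original paper does. Our \ref{a:smooth} is weaker
than theirs, which asks for $C^2$, and \ref{a:regular} serves only for
Thm.~\ref{thm:as}.

\begin{assumption}\label{a:smooth}
$F\in C^1([0,\bar b])$, and $f>0$ on $(0,\bar b)$.
\end{assumption}
\begin{assumption}\label{a:regular}
The virtual value $\psi(x)=x-\frac{1-F(x)}{f(x)}$ is strictly increasing on
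$(0,\bar b)$.
\end{assumption}
\begin{assumption}\label{a:hazard}
For some $\mu>0$, the hazard rate $\lambda=\frac{f}{1-F}$ satisfies
$\lambda(y)-\lambda(x)\ge\mu(y-x)$ whenever $0\le x\le y<\bar b$.
\end{assumption}

Under \ref{a:smooth}, $\Pi$ is continuous on $\RR$ and positive exactly on
$(0,\bar b)$. Thus $r^*$ is interior and $\Pi'(r^*)=0$. We write
\[
  G=\ninf{\Pi'},\qquad L=(3+\mu\bar b^2)\,G,\qquad V=\bar b\,(2+G).
\]
The key fact is that the slope at \emph{any} point $x$ pushes $r$ towards $r^*$, up
to an error proportional to $|r-x|$.

\begin{proposition}\label{prop:pointwise}
Under \ref{a:smooth} and \ref{a:hazard}, for all $r,x\in\RR$,
\[
  (r-r^*)\,\Pi'(x)\le-\mu\,\Pi(r)(r-r^*)^2+L\,|r-x|.
\]
\end{proposition}

\begin{proof}
Let $W(x)=\mu\Pi(x)(x-r^*)^2$. On $(0,\bar b)$, the function
$\Pi'(x)/\Pi(x)=1/x-\lambda(x)$ decreases at rate at least $\mu$ and vanishes at
$r^*$. Hence
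\begin{equation}\label{eq:curvature}
  (x-r^*)\,\Pi'(x)\le-W(x).
\end{equation}
This extends to $[0,\bar b]$ by continuity, and to $\RR$ because both sides are
zero elsewhere. It implies $\mu\Pi(x)|x-r^*|\le G$, so on $(0,\bar b)$
\[
  |W'(x)|\le\mu|\Pi'(x)|(x-r^*)^2+2\mu\Pi(x)|x-r^*|\le(\mu\bar b^2+2)\,G=L-G.
\]
As $W$ is continuous and vanishes outside $(0,\bar b)$, it is $(L-G)$-Lipschitz on
$\RR$. Writing $r-r^*=(x-r^*)+(r-x)$, we get
\[
  (r-r^*)\,\Pi'(x)\le-W(x)+G|r-x|\le-W(r)+L|r-x|.\qedhere
\]
\end{proof}

\subsection{One Step of the Algorithm}

The drift of \alg{} is an average over $x$ of the quantity we have just bounded.

\begin{proposition}\label{prop:step}
Assume \ref{a:smooth} and $r^*\in\cC$. Let $r\in\RR$, $\gamma>0$, $k\in\cK$, and
$r^+=\proj_\cC(r+\gamma g_k(r,b))$ with $b\sim F$. Then
\[
  \EE(r^+-r^*)^2\le(r-r^*)^2+2\gamma\int_\RR(r-r^*)\,\Pi'(x)\,k(r-x)\de x
  +V\gamma^2\ninf{k}.
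\]
\end{proposition}

\begin{proof}
Write \eqref{eq:gradient} as $g=A-B$, where $B=bk(r-b)$. By Fubini's theorem for
$A$, and by definition for $B$,
\[
  \EE A=\int_0^{\bar b}(1-F(x))\,k(r-x)\de x,\qquad
  \EE B=\int_0^{\bar b}xf(x)\,k(r-x)\de x.
\]
So $\EE g=\int\Pi'(x)k(r-x)\de x$, and $\EE(A+B)=2\EE A-\EE g\le2+G$. Both $A$ and
$B$ lie in $[0,\bar b\ninf k]$, whence
$\EE g^2\le\bar b\ninf k\,\EE(A+B)\le V\ninf k$. It remains to expand the right-hand
side of $(r^+-r^*)^2\le(r-r^*+\gamma g)^2$.
\end{proof}

\section{Convergence with a Stationary Bidder}\label{sec:stationary}

\subsection{Almost Sure Convergence}\label{sec:as}

\citet[Thm.~1]{croissant2020} state the following for all kernels in $\cK$. Some
restriction on the kernels is necessary. Ours allows the centred Gaussians which
they use as their example.

\begin{theorem}\label{thm:as}
Let $F\in C^2([0,\bar b])$ satisfy \ref{a:smooth} and \ref{a:regular}, let
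$\cC=[0,\bar b]$, and suppose that
\[
  \sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t\,m(k_t)<\infty,\qquad
  \sum_t\gamma_t^2\ninf{k_t}<\infty.
\]
If every $k_t\in\cK$ is even, then $r_t\to r^*$ almost surely. Without evenness
this can fail, already for uniform bids and Gaussian kernels.
\end{theorem}

\begin{proof}
See Apps.~\ref{app:as} and~\ref{app:counter}.
\end{proof}

\subsection{Finite-time Rates}\label{sec:rates}

We come to the main theorem, in which the seller knows a range of prices with
revenue bounded from below.

\begin{assumption}\label{a:lower}
$r^*\in\cC$, and $\Pi\ge c$ on $\cC$ for a given $c>0$.
\end{assumption}

\begin{theorem}[{\citealp[Thm.~2]{croissant2020}}]\label{thm:rate}
Assume \ref{a:smooth}, \ref{a:hazard} and \ref{a:lower}, and let $k_t\in\cK$ satisfy
\[
  m(k_t)\le\nu_1t^{-\alpha_1},\qquad\ninf{k_t}\le\nu_\infty t^{\alpha_\infty}.
\]
Run \alg{} with $\gamma_t=\nu t^{-\alpha}$, where $0<\nu\le(2\mu c)^{-1}$. Then,
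for $t\ge2$,
\begin{align*}
  &\alpha\in(0,1):&\EE(r_t-r^*)^2&=\cO\big(t^{-\alpha_1}+t^{\alpha_\infty-\alpha}\big),\\
  &\alpha=1:&\EE(r_t-r^*)^2&=\tilde\cO\big(t^{-\alpha_1}+t^{\alpha_\infty-1}
  +t^{-2\mu c\nu}\big).
\end{align*}
Here $\tilde\cO$ hides a factor $\log t$, which is needed only if $2\mu c\nu$ equals
$\alpha_1$ or $1-\alpha_\infty$.
\end{theorem}

\begin{proof}
Set
\[
  u_t=\EE(r_t-r^*)^2,\qquad a=2\mu c\nu\in(0,1],\qquad
  \varepsilon(t)=\frac{2L\nu_1t^{-\alpha_1}+V\nu\nu_\infty t^{\alpha_\infty-\alpha}}{2\mu c}.
\]
For $t\ge1$ we have $r_t\in\cC$, so $u_t\le\bar b^2$. This settles the cases
$\alpha_1<0$ and $\alpha_\infty>\alpha$, and in all others $\varepsilon$ is
non-increasing.

Let $s\ge2$. Apply Prop.~\ref{prop:step} conditionally on $r=r_{s-1}$. By
Prop.~\ref{prop:pointwise} and \ref{a:lower}, the integral there is at most
$-\mu c(r-r^*)^2+L\,m(k_s)$. Taking expectations,
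\begin{equation}\label{eq:recursion}
  u_s\le(1-as^{-\alpha})\,u_{s-1}+as^{-\alpha}\,\varepsilon(s).
\end{equation}

\emph{The case $\alpha<1$.} For every integer $s\in(t/2,t]$, \eqref{eq:recursion}
gives
\[
  u_s-\varepsilon(t/2)\le(1-as^{-\alpha})\big(u_{s-1}-\varepsilon(t/2)\big).
\]
There are at least $t/2$ such $s$, and $0\le1-as^{-\alpha}\le\exp(-at^{-\alpha})$
for each. Therefore
\begin{equation}\label{eq:slow}
  u_t\le\varepsilon(t/2)+\bar b^2\exp\big(-\mu c\nu\,t^{1-\alpha}\big),
\end{equation}
and the last term decays faster than any power of $t$.

\emph{The case $\alpha=1$.} Since $(1+1/s)^a(1-a/s)\le e^{a/s}e^{-a/s}=1$,
multiplying \eqref{eq:recursion} by $(s+1)^a$ gives
\[
  (s+1)^au_s\le s^au_{s-1}+2a\,s^{a-1}\varepsilon(s).
\]
Sum over $2\le s\le t$. As $x^{a-1}\varepsilon(x)$ is non-increasing,
\begin{equation}\label{eq:fast}
  u_t\le2t^{-a}\Big(\bar b^2+a\int_1^tx^{a-1}\varepsilon(x)\de x\Big).
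\end{equation}
Finally, $t^{-a}\int_1^tx^{a-1-\beta}\de x$ equals $(t^{-\beta}-t^{-a})/(a-\beta)$
if $\beta\ne a$, and $t^{-a}\log t$ if $\beta=a$. Take $\beta=\alpha_1$ and
$\beta=1-\alpha_\infty$.
\end{proof}

For $\alpha<1$ the original statement carries a further, exponentially small term,
which \eqref{eq:slow} shows can be omitted. The bounds \eqref{eq:slow} and
\eqref{eq:fast} are explicit. When $F$ is $C^2$ they can also be written in the
constants of \citet[App.~C.2]{croissant2020}, and are then at most twice the
expressions printed there (App.~\ref{app:constants}).

\begin{corollary}\label{cor:gaussian}
In Thm.~\ref{thm:rate}, let $k_t$ be the centred Gaussian of variance $1/t$ and
$\gamma_t=\nu/t$, with $(4\mu c)^{-1}\le\nu\le(2\mu c)^{-1}$. Then
$\EE(r_t-r^*)^2=\tilde\cO(t^{-1/2})$. No schedule obtains a better exponent from
Thm.~\ref{thm:rate}.
\end{corollary}

\begin{proof}
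These kernels have $\alpha_1=\alpha_\infty=1/2$. Any kernel gives mass at most
$2z\ninf k$ to $[-z,z]$, so
$m(k)\ge\int_0^\infty(1-2z\ninf k)_+\de z=1/(4\ninf k)$. Thus
$\alpha_1\le\alpha_\infty$ for every schedule, and
$\min(\alpha_1,\alpha-\alpha_\infty)\le1/2$.
\end{proof}

\section{Tracking with a Constant Step Size}\label{sec:tracking}

When the bid distribution changes from time to time, the seller keeps $\gamma$ and
$k$ fixed. The argument above then bounds her error between two switches.

\begin{corollary}\label{cor:tracking}
Assume \ref{a:smooth}, \ref{a:hazard} and \ref{a:lower}. If $r_0\in\cC$, $k_t=k$
and $\gamma_t=\gamma\le(2\mu c)^{-1}$, then
\[
  \EE(r_t-r^*)^2\le\bar b^2e^{-2\mu c\gamma t}+\varepsilon,\qquad\text{where}\quad
  \varepsilon=\frac{2L\,m(k)+V\gamma\ninf k}{2\mu c}.
\]
\end{corollary}

\begin{proof}
Props.~\ref{prop:pointwise} and~\ref{prop:step} give
$u_s-\varepsilon\le(1-2\mu c\gamma)(u_{s-1}-\varepsilon)$ for all $s\ge1$.
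\end{proof}

\citet[Thm.~3]{croissant2020} state a limiting error which is smaller by a factor
of order $\gamma$. The recursion in their App.~D has a fixed point of the order of
our $\varepsilon$. We claim neither the smaller error nor the regret bound deduced
from it.

\section{Discussion}\label{sec:discussion}

We derived the rates of \alg{} from one inequality for the unsmoothed revenue. The
kernel enters only through $m(k)$ and $\ninf k$, so the proof of
Thm.~\ref{thm:rate} applies to all $C^1$ densities, log-concave or not.

\paragraph{Optimal rates.} Cor.~\ref{cor:gaussian} identifies the best exponent in
the upper bound. It is not a lower bound for \alg{}, and it leaves open the question
of \citet{croissant2020} about the best rate of a real-time algorithm.

\appendix

\section{Remaining Proofs of Sec.~\ref{sec:stationary}}

\subsection{Almost Sure Convergence for Even Kernels}\label{app:as}

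We use the following form of the result of \citet{robbins1971}.

\begin{rs}
Let $X_t,Y_t,Z_t$ be non-negative and adapted to a filtration $(\cF_t)$, with
$\EE[X_{t+1}\mid\cF_t]\le X_t-Y_t+Z_t$. Then, almost surely on
$\{\sum Z_t<\infty\}$, $X_t$ has a finite limit and $\sum Y_t<\infty$.
\end{rs}

\begin{proof}[Proof of Thm.~\ref{thm:as}, first claim]
Let $\cF_t=\sigma(b_1,\dots,b_t)$, $h_t=(r_t-r^*)^2$, $S=1-F$ and
$D(x)=(r^*-x)\Pi'(x)$. Throughout, $t\ge2$.
\begin{enumerate}
\item \emph{The error converges.} On $(0,\bar b)$ we have $\Pi'=-f\psi$ and
$\psi(r^*)=0$, so $D\ge0$ on $\RR$. Let $\ell$ be a Lipschitz constant of $D$ on
$[0,\bar b]$. For $r\in[0,\bar b]$ and $z\in\RR$,
\[
  D(r+z)+D(r-z)\ge D(r)-\ell|z|.
\]
Indeed, if $|z|\le|r-r^*|$ then one of $r\pm z$ lies between $r$ and $r^*$.
Otherwise the right-hand side is non-positive, because $D(r^*)=0$. For even $k$ it
follows that $2\int D(x)k(r-x)\de x\ge D(r)-\ell\,m(k)$. Inserting
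$(r-r^*)\Pi'(x)\le-D(x)+G|r-x|$ in Prop.~\ref{prop:step} now gives
\[
  \EE[h_t\mid\cF_{t-1}]\le h_{t-1}-\gamma_tD(r_{t-1})
  +(\ell+2G)\gamma_t\,m(k_t)+V\gamma_t^2\ninf{k_t}.
\]
Hence, almost surely, $h_t$ converges and $\sum\gamma_tD(r_{t-1})<\infty$. We must
show that $E=\{\lim h_t>0\}$ is a null event.

\item \emph{On $E$, $\liminf S(r_t)=0$.} Fix $\delta>0$. On
$\{x\in[0,\bar b]:|x-r^*|\ge\delta\}$, both $|\Pi'|$ and $f$ are at most a constant
times $D$. For $f$ this follows from $D=(x-r^*)\psi f$, \ref{a:regular}, and
continuity at the endpoints. The same then holds for $S=\Pi'+xf$. So, almost surely
on $E$,
\[
  \sum\gamma_tf(r_{t-1})<\infty\qquad\text{and}\qquad\sum\gamma_tS(r_{t-1})<\infty,
\]
and $\sum\gamma_t=\infty$ forces $\liminf S(r_t)=0$.

\item \emph{On $E$, $\liminf S(r_t)>0$.} An even $k\in\cK$ is strictly decreasing on
$\RR^+$. By \eqref{eq:gradient}, $g_k(r,b)<0$ when $0<b\le r$. The reserve can thus
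rise only if $b_t>r_{t-1}$, which has conditional probability $S(r_{t-1})$, and it
rises by at most $\eta_t=\gamma_t\min(1,\bar b\ninf{k_t})$. Let
$\xi_t=(1-S(r_t)/S(r_{t-1}))_+$, with $\xi_t=0$ if $r_{t-1}=\bar b$. By Taylor's
formula,
\[
  \EE[\xi_t\mid\cF_{t-1}]\le\eta_tf(r_{t-1})+\ninf{f'}\,\eta_t^2
  \le\gamma_tf(r_{t-1})+\bar b\ninf{f'}\,\gamma_t^2\ninf{k_t}.
\]
The Robbins--Siegmund theorem, applied to the partial sums of $\xi_t$, shows that
$\sum\xi_t<\infty$ almost surely on $E$. Also, $r_{t-1}=\bar b$ almost surely
implies $r_t<\bar b$. So there is a random $T$ with $S(r_T)>0$ and
$\sum_{s>T}\xi_s\le1/2$. For all $t>T$,
\[
  S(r_t)\ge S(r_T)\prod_{s=T+1}^t(1-\xi_s)\ge S(r_T)/2.
\]
\end{enumerate}
Steps 2 and 3 contradict each other unless $E$ is null.
\end{proof}

\subsection{A Counterexample with Off-centre Kernels}\label{app:counter}

\begin{proof}[Proof of Thm.~\ref{thm:as}, second claim]
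Take uniform bids on $[0,1]$, so that $r^*=1/2$, and start from $r_0=0$. Fix a large
$n_0\ge2$. For $n=n_0,n_0+1,\dots$ in turn, perform two steps:
\begin{enumerate}
\item one with $\gamma=n^{-1}$ and $k=\mathcal N(n^{-1/4},n^{-1})$, for which
$m(k)\le2n^{-1/4}$ and $\ninf k\le\sqrt n$;
\item one with $\gamma=n^{-2}$ and $k=\mathcal N(-2,1)$, for which $m(k)\le3$ and
$\ninf k\le1$.
\end{enumerate}
The three conditions on the series hold. If the reserve is $0$, then by
\eqref{eq:gradient} the first step raises it to at most
$\int_{-\infty}^0k\le e^{-\sqrt n/2}$. The second kernel satisfies $k'\le-\kappa$ on
$[-1,1]$ for some $\kappa>0$, so for $r,b\in[0,1]$
\[
  g_k(r,b)=\int_0^b\big(k(r-x)-k(r-b)\big)\de x\le-\kappa b^2/2.
\]
Choose $n_0$ such that $\kappa n^{-6}/2\ge e^{-\sqrt n/2}$ for all $n\ge n_0$. The
second step then returns the reserve to $0$ whenever its bid is at least $n^{-2}$.
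With probability at least $\prod_{n\ge n_0}(1-n^{-2})=1-1/n_0$, we therefore have
$r_t=0$ for all even $t$.
\end{proof}

\subsection{Constants for a Twice Differentiable Distribution}\label{app:constants}

Let $F$ be $C^2$ and $M=\sup_{[0,\bar b]}|\Pi''|$. The extended statement in
\citet[App.~C.2]{croissant2020} is expressed through $C_1=2\bar bM$,
$C_\infty=1+\bar b(1+G)$ and $\varphi_\beta(t)=\int_1^tx^{\beta-1}\de x$. There,
$C_1$ comes from the gradient bias lemma discussed in Sec.~\ref{sec:related}. For
the sake of comparison, we check that a constant of this size is valid.

\begin{proposition}
Under \ref{a:smooth} and \ref{a:hazard}, if $F$ is $C^2$ and $r\in[0,\bar b]$, then
Prop.~\ref{prop:pointwise} also holds with $L=\frac32\bar bM$.
\end{proposition}

\begin{proof}
For $x\in[0,\bar b]$, combine \eqref{eq:curvature} at $r$ with
$|\Pi'(x)-\Pi'(r)|\le M|r-x|$. For other $x$, we need
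$W(r)\le\frac32\bar bM|r-x|$. Put $d=r-r^*$. Since
$\Pi(r)\le G|r-x|\le\bar bM|r-x|$, we may assume $\mu d^2>1$. Then $d>0$, because
$\mu(r^*)^2\le r^*\lambda(r^*)=1$.

If $x<0$, then $W(r)\le d\,|\Pi'(r)|\le Md^2\le\bar bM|r-x|$. If $x>\bar b$, let
$y=\bar b-r\le|r-x|$ and $h=1/(\mu d)<d$. We integrate
$(\log\Pi)'(v)\le-\mu(v-r^*)$ over $[r^*,r-h]$. With
$\Pi(r^*)\le M(r^*)^2/2\le M/(2\mu)$ and $e^{1-z}\le1/z$, this gives
\[
  \Pi(r-h)\le\Pi(r^*)\,e^{-\mu(d-h)^2/2}\le\frac{M}{2\mu}\,e^{1-\mu d^2/2}\le Mh^2.
\]
Linear interpolation between $r-h$ and $\bar b$ yields
$\Pi(r)\le\frac{y}{y+h}\Pi(r-h)+\frac12Mhy\le\frac32Mhy$. Thus
$W(r)\le\frac32Mdy$.
\end{proof}

With this choice $2L=\frac32C_1$. Also $V\le\frac32C_\infty$, as $G\ge\Pi'(0)=1$.
The extended statement assumes $\alpha+\alpha_1>1$ and $2\alpha-\alpha_\infty>1$.
Together with $\alpha_1\le\alpha_\infty$, this puts $\alpha_1$ and
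$\alpha-\alpha_\infty$ in $(0,1)$, so $\varepsilon(t/2)\le2\varepsilon(t)$. Then
\eqref{eq:slow} and \eqref{eq:fast} give, with $a=2\mu c\nu$,
\begin{align*}
  &\alpha\in(0,1):& u_t&\le\bar b^2e^{-\mu c\nu t^{1-\alpha}}
  +\frac{3}{2\mu c}\big(C_1\nu_1t^{-\alpha_1}
  +C_\infty\nu\nu_\infty t^{\alpha_\infty-\alpha}\big),\\
  &\alpha=1:& u_t&\le\big(2\bar b^2+3C_1\nu\nu_1\varphi_{a-\alpha_1}(t)
  +3C_\infty\nu^2\nu_\infty\varphi_{a+\alpha_\infty-1}(t)\big)\,t^{-a}.
\end{align*}
Each term is at most twice its counterpart in the extended statement.

\end{document}
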